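# Which Causal Effects Have a Front-Door-Type Formula? Complete Criteria for Regression and Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The front-door learners of Jung (2025) use two features of the front-door formula: it is a composition of pathways, and it can be evaluated and debiased without dividing by anything but observational probabilities. We determine how far these features extend in graphs with hidden confounders. A causal effect is a polynomial in observational conditional probabilities and their reciprocals if and only if it is a composition of inverse-probability-weighted pathways, which we characterize graphically. The converse covers all such expressions, whatever their degree or form. For a single pathway, a second criterion decides exactly when division can be avoided altogether. Although identifiability is decidable in polynomial time, the existence of a weighting formula is NP-complete, even for an identifiable effect of one treatment on one outcome. Whenever such a formula exists, we construct a DR-learner for the heterogeneous effect with a product-error bound.

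**Keywords:** Causal identification, Front-door adjustment, Inverse probability weighting, Completeness, Heterogeneous effects

## 1 Introduction

Identification algorithms tell us whether observational data determine a causal effect. To learn the effect with standard tools, one also wants a formula made of regressions and propensity scores. The front-door (FD) formula (Pearl, 1995) is of this kind, and Jung (2025) exploits it twice. The FD-R-Learner multiplies a treatment-to-mediator pathway by a mediator-to-outcome pathway and uses no density ratios. The FD-DR-Learner uses ratios, but only of observational probabilities.

The napkin graph (Pearl and Mackenzie, 2018) shows the difficulty of going further. Its edges are $W\to R\to X\to Y$ and $X\leftrightarrow W\leftrightarrow Y$, and

$$P(y\mid \mathrm{do}(x))=\frac{\sum_w P(x,y\mid r,w)P(w)}{\sum_w P(x\mid r,w)P(w)} .$$

The denominator is itself a causal effect. Could another formula avoid it? Failing to simplify this one proves nothing, because the graph imposes equality constraints and the same effect has many expressions. The usual impossibility argument, with two causal models that agree observationally, is also unavailable, because the effect is identifiable.

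We answer the question for every graph and every effect.

1. **Weighting formulas.** An effect can be built from observational conditionals and their reciprocals by sums and products exactly when it splits into pathways that are each identified by inverse probability weighting (Theorem 1). In this sense the front-door recipe is complete.
2. **Ratio-free formulas.** We characterize the pathways that need no division (Theorem 2). Weighting is strictly more powerful than regression alone, and strictly less powerful than do-calculus.
3. **Complexity and learning.** Deciding whether a weighting formula exists is NP-complete (Theorem 3). When one exists, so does a debiased learner of the FD-DR type (Theorem 4).

The impossibility proofs extend a hypothetical formula to *signed* causal models, whose mechanisms may take negative values, and read a graphical certificate off the resulting identity.

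Sections 3 and 4 give the two criteria, and Section 5 gives the learner. The Supplement contains all proofs.

### 1.1 Related works

Identifiability was characterized by Tian and Pearl (2002), Shpitser and Pearl (2006), and Huang and Valtorta (2006). Complete criteria are also known for particular formulas: covariate adjustment (Shpitser et al., 2010; Perković et al., 2018) and, recently, the front-door and napkin formulas (arXiv:2612.17270; arXiv:2612.42691). Freni et al. (2026) study the verification of a given formula. Tikka and Karvanen (2017) and Lodato et al. (2026) study the simplification of the identification algorithm's output. We instead ask whether *any* formula of a given algebraic type exists. To our knowledge, no criterion or complexity result was known for this question.

On the estimation side, Jung et al. (2024) give scalable doubly robust estimators for a class of sum-product estimands. Estimators for all identifiable effects use ratios of adjustment functionals (Jung et al., 2021) or nested weights (Bhattacharya et al., 2022). Theorem 1 says when denominators beyond observational probabilities are unavoidable.

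Our sufficiency arguments use the c-factor operations of Tian and Pearl (2002), equivalently the fixing operations of Richardson et al. (2023). Signed hidden-variable representations of non-signalling families come from quantum foundations (Abramsky and Brandenburger, 2011; Al-Safi and Short, 2013). Lemma 4 is a version for graphs, using tree perturbations similar to those of Evans (2018). Section 5 applies standard augmentation (Robins et al., 1994; Kennedy, 2023). The main contributions are the converse theorems and the hardness result.

| Result | Formulas considered | Existence problem |
|---|---|---|
| Adjustment criterion | One adjustment formula | Polynomial time |
| **Theorem 2** (one pathway) | All polynomials in conditionals | NP-hard |
| **Theorem 1** (all effects) | All polynomials in conditionals and their reciprocals | NP-complete |
| Identification algorithm | All functions of $P$ | Polynomial time |

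## 2 Problem Setup

Let $\mathcal G$ be an acyclic directed mixed graph on a set $V$ of $p$ vertices, with a fixed topological order. For $S\subseteq V$, let $\mathrm{pa}(S)$ be the set of parents of vertices of $S$; it may meet $S$. Let $\mathrm{An}(S)\supseteq S$ be the set of ancestors, always taken in $\mathcal G$. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$.

A nonempty set is *connected* if the bidirected edges inside it connect it. The *districts* of $S$, written $\mathrm{dis}(S)$, are its maximal connected subsets. Two sets *touch* if they intersect or a bidirected edge joins them.

A *model* consists of finite state spaces, independent finite-valued latent variables on the bidirected edges, and strictly positive kernels $k_i(v_i\mid v_{\mathrm{pa}(i)},U_{(i)})$. Here $U_{(i)}$ collects the latents on the edges at $i$. The observational law is $P$, and the target is $P(y\mid\mathrm{do}(x))$ for disjoint $X,Y\subseteq V$.

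**Definition 1 (Ratio-Free and Weighting Formulas).** The effect has a *ratio-free formula* if, for every choice of finite state spaces and of values $x,y$, some real polynomial in the conditional probabilities $P(v_A\mid v_B)$ equals it in every model. It has a *weighting formula* if the polynomial may also involve the reciprocals $1/P(v_A\mid v_B)$.

The disjoint sets $A,B$ and their values are unrestricted, and the polynomial may depend arbitrarily on the state spaces. Both classes of expressions are closed under sums, products and conditional expectations. They therefore include all nested regressions, all orderings of the variables, and repeated copies of a variable such as $x'$ in the FD formula.

### 2.1 Preliminaries: C-Factors

The *c-factor* of $S$ is

$$Q[S](v)=\mathbb E\prod_{i\in S}k_i(v_i\mid v_{\mathrm{pa}(i)},U_{(i)})=P(v_S\mid \mathrm{do}(v_{V\setminus S})).$$

It depends only on $v_{S\cup\mathrm{pa}(S)}$ and has three standard properties.

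- **(Q1)** $Q[S]=\prod_{K\in\mathrm{dis}(S)}Q[K]$.
- **(Q2)** If $i\in S$ has no child in $S$, then $\sum_{v_i}Q[S]=Q[S\setminus i]$.
- **(Q3)** If $A$ is ancestral, then $Q[A]=P(v_A)$.

Let $D$ be the set of vertices with a directed path to $Y$ avoiding $X$, including $Y$ itself. Then $\mathrm{pa}(D)\setminus D\subseteq X$. We call the districts $D_1,\dots,D_m$ of $D$ the *pathways*, since

$$P(y\mid\mathrm{do}(x))=\sum_{v_{D\setminus Y}}Q[D]=\sum_{v_{D\setminus Y}}\prod_{k=1}^mQ[D_k].\tag{1}$$

Finally, if $K$ is a district of $\mathrm{An}(K)$, then (Tian and Pearl, 2002)

$$Q[K]=\prod_{i\in K}P(v_i\mid v_{A_i}),\qquad A_i=\{j\in \mathrm{An}(K): j\text{ precedes }i\}.\tag{2}$$

## 3 Weighting Formulas

To compute $Q[S]$ by weighting, we hold a set $F$ at fixed values, divide by $Q[F]$, and sum over the remaining variables. Holding $F$ fixed opens collider paths through $F$. The next definition tracks them.

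**Definition 2 (Admissible Set).** A vertex $j\notin F$ *sees $k$ through $F$* if $k$ is a parent of some vertex in the district of $j$ in $F\cup\{j\}$. The set $F$ is *acyclic* if this relation has no cycle, including loops, on $V\setminus F$. It is *admissible for $S$* if

1. $F$ contains $\mathrm{pa}(S)\setminus S$;
2. $F$ does not touch $S$; and
3. $F$ is acyclic.

**Lemma 1 (Weighting Identity).** If $F$ is admissible for $S$ and $W=V\setminus(S\cup F)$, then for every value of $v_{S\cup F}$,

$$Q[S]=\sum_{v_W}\frac{P(v)}{Q[F](v)}.\tag{3}$$

We also need the denominator to be observational.

**Definition 3 (Closed Set).** A set $F$ is *closed* if every connected $H$ with $H\subseteq\mathrm{An}(H\cap F)$ is contained in $F$.

A connected set $K$ is closed exactly when it is a district of $\mathrm{An}(K)$. Indeed, every $H$ in the definition meets $K$ and lies in $\mathrm{An}(K)$, and the district of $\mathrm{An}(K)$ containing $K$ is one such $H$. In particular, districts of ancestral sets are closed.

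**Definition 4 (Stage).** A *stage* is a union of pathways that has an admissible set all of whose districts are closed.

For a stage, (Q1) and (2) turn $Q[F]$ into a product of observational propensity scores. Then (3) is an ordinary inverse-probability-weighting formula.

**Theorem 1 (Completeness of Pathway Decomposition).** For every $\mathcal G$, $X$ and $Y$, the following are equivalent.

- (a) $P(y\mid\mathrm{do}(x))$ has a weighting formula.
- (b) The contrasts $P(y\mid\mathrm{do}(x))-P(y\mid\mathrm{do}(x'))$ have weighting formulas.
- (c) $D$ can be partitioned into stages $S_1,\dots,S_r$.

Under (c), let $F_k$ be as in Definition 4 for $S_k$. Then

$$P(y\mid\mathrm{do}(x))=\sum_{v_{D\setminus Y}}\ \prod_{k=1}^r\ \mathbb E\left[\frac{\mathbb I(V_{S_k\cup F_k}=v_{S_k\cup F_k})}{Q[F_k](V)}\right],\tag{4}$$

where $v_X=x$, $v_Y=y$, and $v$ takes arbitrary fixed values outside $D\cup X$.

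Thus any formula made of regressions and observational weights can be replaced by one with the two layers of the front-door formula: identify each stage separately, then compose.

## 4 Ratio-Free Formulas

The weights in (3) cancel when $F$ is closed as a whole. This is stronger than each district of $F$ being closed.

**Lemma 2 (Cancellation of Weights).** If $F$ is closed, there are sets $B_j\subseteq V\setminus j$, depending only on $\mathcal G$ and $F$, such that

$$\frac{P(v)}{Q[F](v)}=\prod_{j\notin F}P(v_j\mid v_{B_j}).$$

The sets $B_j$ need not be nested, as they are in the sequential back-door formula of Pearl and Robins (1995). For one pathway, this cancellation is available whenever any ratio-free formula is.

**Theorem 2 (Complete Criterion for a Ratio-Free Pathway).** Suppose $D$ is connected. Then $P(y\mid\mathrm{do}(x))$ has a ratio-free formula if and only if $D$ has a closed admissible set. The same holds for the contrasts.

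Each $Q[D_k]$ is an effect of this kind. Hence the scheme of the FD-R-Learner, in which every pathway is computed without ratios, is available exactly when every $D_k$ has a closed admissible set.

Identifiability is decidable in polynomial time. The existence of these formulas is not, unless P = NP.

**Theorem 3 (Complexity).** Deciding whether an effect has a weighting formula is NP-complete. Deciding whether it has a ratio-free formula is NP-hard. Both statements hold even when $X$ and $Y$ are single vertices and the effect is identifiable.

### 4.1 Comparison between Weighting and Ratio-Free Formulas

**Front-door graph.** For $X\to Z\to Y$ with $X\leftrightarrow Y$, the pathways are $\{Z\}$ and $\{Y\}$. They have the closed admissible sets $\{X\}$ and $\{Z\}$. Lemmas 1 and 2 return the FD formula.

**Napkin graph.** The only pathway is $\{Y\}$. An admissible set contains $X$, and a closed district containing $X$ contains $W$, which touches $Y$. So no weighting formula exists. In contrast, for $P(x,y\mid\mathrm{do}(r))$ the two pathways $\{X\}$ and $\{Y\}$ together form a stage, with $F=\{R\}$. This is why stages must be allowed to merge pathways.

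**A graph that needs weights.** Take $W_j\to R_j\to X_j\to Y$ for $j=1,2$, and $X_1\leftrightarrow W_2\leftrightarrow Y\leftrightarrow W_1\leftrightarrow X_2$. The set $F=\{R_1,R_2,X_1,X_2\}$ is closed and admissible for $\{Y\}$, so the effect of $(X_1,X_2)$ is ratio-free. Now add $W_1\leftrightarrow W_2$. The set $F$ stays admissible and its districts stay closed, so

$$P(y\mid\mathrm{do}(x_1,x_2))=\sum_{w_1,w_2}\frac{P(v)}{P(r_1,x_1\mid w_1)\,P(r_2,x_2\mid w_2)} .$$

However, a closed set containing $X_1$ and $X_2$ must now contain $\{X_1,W_2,W_1,X_2\}$, which touches $Y$. No ratio-free formula exists.

Consequently,

$$\text{ratio-free}\ \subsetneq\ \text{weighting}\ \subsetneq\ \text{identifiable}.$$

## 5 Pathway-DR-Learner

Let $C$ be arbitrary baseline covariates such that, given $C$, the variables $V$ follow a model of $\mathcal G$. The target is $\tau(C)=P(y\mid\mathrm{do}(x),C)$. Conditional treatment effects are finite linear combinations of such targets.

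Assume Theorem 1(c). Each value $u$ of $V_{D\setminus Y}$ determines a configuration $v$ as in (4); we suppress the dependence on $u$. For $i\in F_k$, let $H_{ki}=(C,V_{A_i})$, with $A_i$ given by (2) for the district of $F_k$ containing $i$. Define

$$\pi_{ki}=P(V_i=v_i\mid H_{ki}),\qquad \Psi_k=\frac{\mathbb I(V_{S_k\cup F_k}=v_{S_k\cup F_k})}{\prod_{i\in F_k}\pi_{ki}},$$

$$\mu_{ki}=\mathbb E[\Psi_k\mid H_{ki}],\qquad \theta_k=\mathbb E[\Psi_k\mid C].$$

**Definition 5 (Pathway-DR-Learner).** Split an i.i.d. sample in two.

1. Fit $\hat\pi_{ki},\hat\mu_{ki},\hat\theta_k$ on the first split. Let $\hat\Psi_k$ be $\Psi_k$ with $\hat\pi$ in place of $\pi$.
2. On the second split, compute
$$\hat\varphi_k=\hat\Psi_k-\sum_{i\in F_k}\hat\mu_{ki}\Big\{\frac{\mathbb I(V_i=v_i)}{\hat\pi_{ki}}-1\Big\},\qquad \hat\varphi=\sum_u\Big\{\prod_k\hat\theta_k+\sum_k(\hat\varphi_k-\hat\theta_k)\prod_{l\ne k}\hat\theta_l\Big\}.$$
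3. Regress $\hat\varphi$ on $C$ to obtain $\hat\tau$.

**Theorem 4 (Error Analysis of Pathway-DR-Learner).** Suppose $\pi_{ki},\hat\pi_{ki}\in[c_0,1]$ for some $c_0>0$, and $\hat\theta_k\in[0,1]$. Treat fitted functions as fixed. Let $R=\|\hat\tau-\mathbb E[\hat\varphi\mid C]\|_2^2$ and $\Delta f=\|\hat f-f\|_4^2$. Then

$$\|\hat\tau-\tau\|_2^2\le 2R+M\sum_u\Big\{\sum_{k,i}\Delta\pi_{ki}\,\Delta\mu_{ki}+\sum_k\sum_{i<j}\Delta\pi_{ki}\,\Delta\pi_{kj}+\sum_{k<l}\Delta\theta_k\,\Delta\theta_l\Big\},$$

where $M$ depends only on $c_0$, $p$ and the state spaces.

Call a pseudo-outcome *elementary* if, at the true nuisances, each of its values is a polynomial in the observational conditionals given $C$ and their reciprocals. The FD-DR pseudo-outcome and the one above are elementary.

**Corollary 1 (Scope of FD-DR-Type Learners).** An elementary pseudo-outcome with conditional mean $\tau(C)$ exists for all state spaces and values if and only if $D$ can be partitioned into stages.

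## 6 Conclusion and Discussion

**Summary.** Composition of weighted pathways accounts for every effect that regression and observational weighting can express (Theorem 1). Closedness of the fixed set determines when a pathway needs no weights (Theorem 2). Finding a decomposition is NP-hard (Theorem 3), but a given one is easy to verify and yields a debiased learner (Theorem 4).

**Limitations & future work.** (i) *Several pathways.* Theorem 1 covers all effects, whereas Theorem 2 is a pathway-by-pathway criterion. Denominators can cancel between pathways, and we do not characterize ratio-free effects with disconnected $D$. (ii) *State spaces.* The converses use large finite state spaces, so they do not exclude formulas special to small ones. (iii) *Rates.* The converses concern the form of estimands and are not minimax lower bounds. Theorem 4 gives a rate only after $R$ and the nuisance errors are bounded.

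---

# Supplement

## A Preliminaries: Signed Causal Models

### A.1 Extension and Realization

A *signed model* is defined like a model, except that its kernels are arbitrary real functions with $\sum_{v_i}k_i=1$. The latents remain ordinary independent random variables. Define $Q[S]$ by the same expectation, set $P=Q[V]$, and define the effect by (1). Properties (Q1)–(Q3) still hold.

**Lemma 3 (Extension).** A weighting or ratio-free formula remains valid in every signed model whose marginals $P(v_B)$ are all nonzero.

*Proof.* Fix the law of the latents. After clearing denominators, the formula is a polynomial identity in the kernel entries. It holds for positive kernels, which form a nonempty open subset of the affine space of signed kernels. Hence it holds on the whole space. ∎

To build signed models, give each vertex $i$ an *output* $v_i$ and its own *input* $b_i$, which is a value of its parents. The inputs need not be consistent with each other or with the outputs.

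**Lemma 4 (Realization).** For $S\subseteq V$, let $T_S$ be a real function of $(v_i,b_i)_{i\in S}$. Suppose that

$$T_\emptyset=1,\qquad \sum_{v_i}T_S=T_{S\setminus i}\quad(i\in S),\qquad T_S=\prod_{K\in\mathrm{dis}(S)}T_K .\tag{5}$$

Then some signed model satisfies $\mathbb E\prod_{i\in S}k_i(v_i\mid b_i,U_{(i)})=T_S$ for every $S$.

*Proof.* These expectations satisfy (5) in any signed model, so it suffices to match connected sets. Start with uniform kernels and treat the connected sets in order of increasing size.

When $K$ is reached, all its proper subsets are matched. The error at $K$ therefore sums to zero over each $v_i$, $i\in K$. Expand the error as a finite sum of product functions and centre each factor in $v_i$. This writes it as a sum of products $\prod_{i\in K}h_i(v_i,b_i)$ with $\sum_{v_i}h_i=0$.

For each such product, take a bidirected spanning tree of $K$. Append a fresh uniform sign $\xi_e$ to the latent on each tree edge $e$. For each $i\in K$, add $h_i\prod_{e\ni i}\xi_e$ to $k_i$, the product being over tree edges.

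Now expand $\mathbb E\prod_{i\in S}k_i$. A term that uses the new summands at a set $J\subseteq K\cap S$ has mean zero unless every tree edge has both or neither of its ends in $J$. This forces $J=\emptyset$ or $J=K$. So the expectation for $K$ increases by $\prod_ih_i$, and sets not containing $K$ are unaffected. ∎

### A.2 A Family of Models That Detects Cycles

Let $\Gamma$ be the set of nonempty sequences $\gamma=(j_1,\dots,j_r)$ of distinct vertices. A *label* is either the symbol $*$ or a function $\Gamma\to\{0,1\}$.

A label $\alpha\neq *$ at $j$ *agrees* with a label $\beta$ at $k$ if $\beta=*$, or if the following hold for every $\gamma$:

- $\alpha(\gamma)=\beta(\gamma)$ when $(j,k)=(j_s,j_{s+1})$ for some $s<r$;
- $\alpha(\gamma)\ne\beta(\gamma)$ when $(j,k)=(j_r,j_1)$.

Given labels $a=(a_i)_{i\in V}$, a set $F\subseteq S$ *explains $a$ on $S$* if every $j\in S\setminus F$ is unstarred and agrees with every vertex that it sees through $F$. We use three facts.

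- **(L1)** For any $j$ and any labels $(\beta_k)_{k\in V}$, some unstarred label at $j$ agrees with all of them. Indeed, each coordinate $\gamma$ is constrained by at most one $k$.
- **(L2)** If $F$ explains $a$ on $V$, then $F$ contains every starred vertex and is acyclic. Indeed, a cycle $\gamma$ would give $a_{j_1}(\gamma)=\dots=a_{j_r}(\gamma)\ne a_{j_1}(\gamma)$.
- **(L3)** Shrinking $F$ can only shrink what a vertex outside $F$ sees. Hence the sets that explain $a$ on $S$ are closed under intersection. The set $S$ is one of them.

Let vertex $i$ take values $v_i=(a_i,\sigma_i)$, where $a_i$ is a label and $\sigma_i\in\{\pm1\}$. Write $\sigma_F=\prod_{i\in F}\sigma_i$.

**Lemma 5 (Test Models).** For each connected $K$, let $\omega_K(a)$ be any real function of the labels on $K\cup\mathrm{pa}(K)$. There is a signed model with

$$Q[S](a,\sigma)=\sum_{F\subseteq S}\rho(F,S,a)\,\sigma_F\prod_{K\in\mathrm{dis}(F)}\omega_K(a)\qquad\text{for all }S.\tag{6}$$

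The numbers $\rho(F,S,a)\in[0,1]$ do not depend on $\omega$. They vanish unless $F$ explains $a$ on $S$, and $\rho(S,S,a)=1$.

*Proof.* For $j\notin F$, let $K_j$ be the district of $j$ in $F\cup\{j\}$. Read the label of each $k\in\mathrm{pa}(K_j)$ from the *input* of its first child in $K_j$. Let $q_j^F$ be the uniform law on the outputs $(a_j,\sigma_j)$ whose label is unstarred and agrees with all the labels so read. This set of outputs is nonempty by (L1).

In $\omega_K$, read the labels of $K$ from the outputs. Read the label of each vertex in $\mathrm{pa}(K)\setminus K$ from the input of its first child in $K$. Define

$$T_S=\sum_{F\subseteq S}\sigma_F\prod_{K\in\mathrm{dis}(F)}\omega_K\prod_{j\in S\setminus F}q_j^F .$$

Sum this over the output of $i\in S$. A term with $i\in F$ vanishes, because the output sign $\sigma_i$ occurs only in $\sigma_F$. In a term with $i\notin F$, the output of $i$ occurs only in $q_i^F$, which sums to one. What remains is $T_{S\setminus i}$.

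Each factor involves a single district of $S$, and depends on $F$ only through its part in that district. So $T_S$ factorizes as in (5). Apply Lemma 4 and set $b_i=v_{\mathrm{pa}(i)}$. This gives (6) with $\rho=\prod_{j\in S\setminus F}q_j^F$. ∎

### A.3 Tags

Equation (6) directly controls only the ancestral marginals. To prevent cancellation in the others, attach a binary *tag* $t_i$ to each vertex and multiply $k_i$ by a kernel $g_i(t_i\mid v_i,t_{\mathrm{pa}(i)})$. The result is again a signed model of $\mathcal G$. With $A=\mathrm{An}(B)$, its marginal at $(v_B,t_B)$ is

$$\sum_{v_{A\setminus B}}Q[A](v)\,\Lambda_g(v_A),\qquad \Lambda_g(v_A)=\sum_{t_{A\setminus B}}\prod_{i\in A}g_i ,\tag{7}$$

where $Q$ refers to the untagged model. Its causal effect is also given by (7), with $(A,B)=(D,Y)$ and with $(v_X,t_X)$ fixed.

**Lemma 6 (Generic Tags).** In either case, the polynomials $g\mapsto\Lambda_g(v_A)$, indexed by $v_{A\setminus B}$, are linearly independent. Hence finitely many nontrivial linear combinations of this kind can be made nonzero by a single choice of $g$.

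*Proof.* Extend the fixed values to a configuration $(v^\circ,t^\circ)$. Choose the deterministic kernels that set $t_i=t_i^\circ$ exactly when $v_i=v_i^\circ$ and $t_{\mathrm{pa}(i)}=t^\circ_{\mathrm{pa}(i)}$. Every vertex of $A$ has a directed path to $B$ inside $A$, along which any mismatch propagates. Therefore $\Lambda_g(v_A)=\mathbb I(v_A=v_A^\circ)$, which proves independence. Finitely many nonzero polynomials on the affine space of kernels have a common non-root. ∎

## B Proofs

Throughout, $L=2^p$.

### B.1 Proof of Lemma 1

By acyclicity, list $W$ as $w_1,\dots,w_n$ so that $w_s$ sees $w_t$ only if $t<s$. Put $R_t=S\cup F\cup\{w_1,\dots,w_t\}$. We claim that

$$\sum_{v_{w_t}}\frac{Q[R_t]}{Q[F]}=\frac{Q[R_{t-1}]}{Q[F]}.\tag{8}$$

Let $F'$ be the union of the districts of $F$ that contain a child of $w_t$. Any $w_s$ touching $F'$ sees $w_t$, so it has $s>t$. Thus $F'$ does not touch $R_t\setminus F'$. By (Q1), $Q[F']$ cancels from both ratios in (8).

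The remaining denominator $Q[F\setminus F']$ does not involve $v_{w_t}$. Moreover, $w_t$ has no child in $R_t\setminus F'$. It has none in $S$ because $\mathrm{pa}(S)\subseteq S\cup F$, and none among $w_1,\dots,w_t$ because a child would see it. So (Q2) gives (8).

Apply (8) for $t=n,\dots,1$. The result is $Q[S\cup F]/Q[F]$, which equals $Q[S]$ because $F$ does not touch $S$. ∎

### B.2 Proof of Theorem 1

Condition (c) gives (4), and hence (a), by (1), (2) and Lemma 1. Clearly (a) implies (b).

Assume (b). If $D$ is ancestral, it is a stage with $F=\emptyset$. So suppose $\mathrm{pa}(D)\setminus D\ne\emptyset$. For real parameters $z=(z_1,\dots,z_m)$, apply Lemma 5 with

$$\omega_K(a)=L^{|K|}\,\mathbb I(K\text{ is closed})+\sum_{k=1}^m z_k\,\mathbb I\big(K=D_k,\ a=*\text{ on }D_k\cup\mathrm{pa}(D_k)\big).$$

Call $z_I=\prod_{k\in I}z_k$ a *stage monomial* if $\bigcup_{k\in I}D_k$ is a stage.

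**Step 1: the observational law contains only constants and stage monomials.** By (6), $Q[V]$ is multi-affine in $z$. Suppose that $z_I$, with $I\neq\emptyset$, occurs in the term of a set $F'$. Put $S=\bigcup_{k\in I}D_k$. Then:

- $F'$ explains $a$ on $V$;
- each $D_k$ with $k\in I$ is a district of $F'$;
- all other districts of $F'$ are closed;
- every vertex of $\mathrm{pa}(S)$ is starred.

Put $F=F'\setminus S$. It has closed districts and does not touch $S$. By (L2), it contains $\mathrm{pa}(S)\setminus S$.

It remains to check that $F$ is acyclic. Through $F$, a vertex of $S$ sees only its parents, which lie in $S\cup F$. A cycle meeting $S$ would therefore give a directed cycle of $\mathcal G$. A cycle avoiding $S$ would also be a cycle through $F'$ by (L3), contradicting (L2). Hence $S$ is a stage.

**Step 2: at $z=0$, no marginal vanishes.** Let $A$ be ancestral. Its districts are closed, so the term $F=A$ in (6) has absolute value $L^{|A|}$. There are fewer than $L$ other terms, each of absolute value at most $L^{|A|-1}$. Thus $Q[A]$ is nowhere zero. By (7) and Lemma 6, every tagged marginal is nonzero at $z=0$ for generic $g$.

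**Step 3: the contrast contains $z_1\cdots z_m$.** Let the values $x$ and $y$ have only starred labels, and let $x'$ have only unstarred labels. In $Q[D]$, the monomial $z_1\cdots z_m$ can come only from $F=D$. Its coefficient under $x'$ is zero, because some pathway has a parent in $X$. Its coefficient in the tagged contrast is therefore

$$\sum_{v_{D\setminus Y}}\mathbb I(a=*\text{ on }D)\,\sigma_D\,\Lambda_g(v_D).$$

By Lemma 6, fix $g$ so that this number and all marginals in Step 2 are nonzero.

**Step 4: comparison of power series.** Let $\mathcal R$ be the ring of formal power series in $z$ whose monomials are products of stage monomials, the empty product included. By Step 1, every tagged marginal lies in $\mathcal R$. By Step 2 and the geometric series, so does its reciprocal. Hence every weighting formula evaluates to an element of $\mathcal R$.

By Lemma 3, the formula in (b) equals the tagged contrast for all $z$ near zero. Step 3 now shows that $z_1\cdots z_m$ is a product of stage monomials. This monomial is squarefree, so the corresponding stages partition $D$. ∎

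### B.3 Proof of Lemma 2

We show that, for every closed connected $T$, the ratio $Q[T]/Q[F\cap T]$ is a product of conditionals, one for each $j\in T\setminus F$. Applying this to the districts of $V$ proves the lemma.

Use induction on $|T|$. The case $T\subseteq F$ is trivial. Otherwise $T\not\subseteq\mathrm{An}(T\cap F)$, because $F$ is closed. Let $j$ be the last vertex of $T\setminus\mathrm{An}(T\cap F)$. A proper descendant of $j$ in $T$ would be a later vertex of this set, so there is none.

Hence $j$ has no child in $A=\mathrm{An}(T)$, and $A\setminus j$ is ancestral. Since $T$ is a district of $A$, (Q1) and (Q3) give

$$\frac{Q[T]}{Q[F\cap T]}=P(v_j\mid v_{A\setminus j})\prod_{T'\in\mathrm{dis}(T\setminus j)}\frac{Q[T']}{Q[F\cap T']}.$$

Each $T'$ is a district of $A\setminus j$, so it is closed and the induction hypothesis applies. ∎

### B.4 Proof of Theorem 2

Sufficiency follows from (1) and Lemmas 1 and 2.

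Suppose $D$ has no closed admissible set. Then $\mathrm{pa}(D)\setminus D\ne\emptyset$, since otherwise the empty set would be one. We construct two families of signed models whose conditionals have the same finite limits, but whose contrasts differ by a nonzero constant.

**Step 1: a cost function.** Fix labels $a$. For $S\subseteq V$, define an increasing chain of subsets of $S$, starting from $N_0(S)=\emptyset$:

- For odd $t$, let $N_t(S)$ be the smallest set that contains $N_{t-1}(S)$ and explains $a$ on $S$. It exists by (L3).
- For even $t$, let $N_t(S)$ be the union of all connected $H\subseteq S$ with $H\subseteq\mathrm{An}(H\cap N_{t-1}(S))$.

Each pair of steps either adds a vertex or leaves the chain constant from then on. So $N=N_{2p}(V)$ is fixed by both operations: it is closed and explains $a$ on $V$. Define the integer

$$c(S,a)=\sum_{t=1}^{2p}(-1)^{t+1}(p+1)^{2p-t}\,|N_t(S)| .$$

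All sizes are at most $p$, so the sign of a difference of two costs is decided by the first $t$ at which the sizes differ. The cost has three properties.

**(C1)** *We have $c(S,a)=\sum_{K\in\mathrm{dis}(S)}c(K,a)$, and $c(K,a)$ depends only on the labels on $K\cup\mathrm{pa}(K)$.*

Both operations act separately on the districts of $S$, and on a district $K$ they use only those labels.

**(C2)** *If $F$ explains $a$ on $S$, then $c(F,a)\ge c(S,a)$. Equality implies $N_{2p}(S)\subseteq F$.*

If the two chains coincide, both claims hold. Otherwise let $t$ be the first index at which they differ. By (L3), a subset of $F$ explains $a$ on $F$ if and only if it does so on $S$. If $t$ were odd, minimality would give $N_t(S)\subseteq F$ and then $N_t(S)=N_t(F)$. So $t$ is even and $N_t(F)\subsetneq N_t(S)$. Hence $c(F,a)>c(S,a)$.

**(C3)** *If $A$ is ancestral, then $c(A,a)\le c(V,a)$.*

Suppose the chains first differ at $t$. An even step adds only ancestors of $N_{t-1}\subseteq A$, so it cannot create a difference. Thus $t$ is odd. By (L3), $N_t(V)\cap A$ explains $a$ on $A$, so $N_t(A)\subsetneq N_t(V)$. Hence $c(A,a)<c(V,a)$.

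**Step 2: the two families.** Using (L1) in topological order, choose unstarred labels $a^\circ_D$ so that each vertex of $D$ agrees with its parents in $D$. For $\epsilon>0$ and $z\in\{0,1\}$, apply Lemma 5 with

$$\omega_K(a)=L^{|K|}\epsilon^{c(K,a)}+z\,\mathbb I\big(K=D,\ a_D=a_D^\circ,\ a=*\text{ on }\mathrm{pa}(D)\setminus D\big).$$

Write $Q_z$ for the resulting c-factors. They are Laurent polynomials in $\epsilon$, and all orders below refer to $\epsilon\to0$.

Let $A$ be ancestral. By (C1) and (C2), every term of $Q_0[A]$ is $O(\epsilon^{c(A,a)})$. In the coefficient of $\epsilon^{c(A,a)}$, the term $F=A$ contributes $\pm L^{|A|}$. This exceeds all other contributions together, as in B.2. Therefore

$$Q_0[A](a,\sigma)\ \text{ has exact order }\ \epsilon^{c(A,a)}.\tag{9}$$

**Step 3: the perturbation is negligible.** A nonzero term of $Q_1[V]-Q_0[V]$ comes from a set $F'$ that explains $a$ on $V$ and has $D$ as a district. In addition, $a_D=a_D^\circ$ and $\mathrm{pa}(D)\setminus D$ is starred. With $F=F'\setminus D$, the term is $O(\epsilon^{c(F,a)})$.

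The set $F$ also explains $a$ on $V$. Vertices of $D$ see only their parents through $F$, and agree with them. For vertices outside $F'$, use (L3).

Suppose $c(F,a)=c(V,a)$. Then $N\subseteq F$ by (C2), so $N$ does not touch $D$. By (L2), $N$ is acyclic and contains $\mathrm{pa}(D)\setminus D$. Thus $N$ is a closed admissible set, contrary to assumption. Since costs are integers, (C2) now gives

$$Q_1[V]-Q_0[V]=O(\epsilon^{c(V,a)+1}).\tag{10}$$

**Step 4: the conditionals have common limits.** Add the same tags to both families. Fix an event specifying $(v_B,t_B)$. Let $\kappa$ be the minimum of $c(\mathrm{An}(B),a)$ over the labels compatible with it. By (7), (9) and Lemma 6, its mass for $z=0$ has exact order $\epsilon^\kappa$ for generic $g$. Only finitely many leading coefficients are involved, so $g$ can be chosen independently of $\epsilon$.

By (C3), (9) and (10), every atom of this event has mass $O(\epsilon^\kappa)$, and its masses in the two families differ by $O(\epsilon^{\kappa+1})$. So all marginals are nonzero for small $\epsilon$. Moreover, each conditional probability has the same finite limit in both families.

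**Step 5: the contrasts differ.** Give $x$ starred labels, $x'$ unstarred labels, and $y$ the labels $a_Y^\circ$. The parameter $z$ enters $Q_z[D]$ only through the term $F=D$, and only under $x$. The tagged contrasts of the two families therefore differ by

$$\sum_{v_{D\setminus Y}}\mathbb I(a_D=a_D^\circ)\,\sigma_D\,\Lambda_g(v_D).$$

This number does not depend on $\epsilon$, and it is nonzero for generic $g$. By Lemma 3 and Step 4, a ratio-free formula would force it to tend to zero. So the contrast has no ratio-free formula, and neither has the effect. ∎

### B.5 Proof of Theorem 3

By Theorem 1, a partition together with its sets $F_k$ certifies a weighting formula. Admissibility, and closedness of a connected set, can be checked in polynomial time. So the weighting problem is in NP.

For hardness we reduce from 3-SAT. We build an identifiable effect that is ratio-free if the instance is satisfiable and has no weighting formula otherwise. Lower-case letters denote vertices in this proof.

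**The graph.** Each clause has three literal occurrences $o$, arranged cyclically. Let $o^+$ be the next occurrence and $\ell(o)$ the literal of $o$. Create *mediators* $h_\ell,n_\ell,r_\ell$ for both literals $\ell$ of every variable, and $b_o,m_o,e_o$ for every occurrence. Call the vertices $h_\ell$ and $b_o$ *hubs*. Add a vertex $u_j$ for each hub $j$, a treatment $x$, and an outcome $y$.

The directed edges are

$$h_\ell\to n_\ell\to r_\ell\to y,\qquad b_o\to m_o\to e_o\to y,\qquad r_{\ell(o)}\to m_o,\qquad u_j\to x,$$

together with an edge from $x$ to every mediator. The bidirected edges are

$$n_\ell\leftrightarrow h_{\bar\ell},\qquad n_{\ell(o)}\leftrightarrow m_o,\qquad e_o\leftrightarrow b_{o^+},\qquad j\leftrightarrow u_j\leftrightarrow y,\qquad x\leftrightarrow y,$$

where $\bar\ell$ is the negation of $\ell$.

Let $\mathcal M$ be the set of mediators. Then $D=\mathcal M\cup\{y\}$, and $\{y\}$ is a pathway. The set $\{x\}$ is closed and admissible for $\mathcal M$, because its only bidirected neighbour is $y$, which has no children. So $Q[\mathcal M]$ is ratio-free.

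**The effect is identifiable.** Let $F_0$ consist of all $r_\ell$, $e_o$ and $m_o$. List the other vertices as follows: the $u_j$, then $x$, the hubs, the $n_\ell$, and $y$. Outside $F_0$, each sees only earlier vertices, so $F_0$ is admissible for $\{y\}$.

The districts of $F_0$ are singletons. The sets $\{r_\ell\}$, $\{e_o\}$ and $\{m_o,n_{\ell(o)}\}$ are closed, and (Q2) gives $Q[m_o]$ from the last of these. Thus $Q[F_0]$ is identifiable, and so is $Q[y]$ by Lemma 1.

**A weighting formula implies satisfiability.** A stage containing $y$ contains no mediator. Otherwise its admissible set would contain $x$, which touches $y$. By Theorem 1, $\{y\}$ therefore has an admissible set $F$ with closed districts.

This set contains every $r_\ell$ and $e_o$, and no $u_j$. It contains no hub $j$, since a closed district containing $j$ would contain $u_j$. Three consequences follow.

- Every clause has some $m_o\in F$. Otherwise $b_{o^+}$ sees $m_o$ and $m_o$ sees $b_o$ for all three occurrences, which gives a cycle.
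- If $m_o\in F$, then $n_{\ell(o)}\in F$, because the district of $m_o$ is closed.
- The vertices $n_\ell$ and $n_{\bar\ell}$ are not both in $F$. Otherwise $h_\ell$ and $h_{\bar\ell}$ see each other.

So the literals $\ell$ with $n_\ell\in F$ are consistent and satisfy every clause.

**Satisfiability implies a ratio-free formula.** Fix a satisfying assignment. Let $F$ consist of all $r_\ell$ and $e_o$, the $n_\ell$ with $\ell$ true, and the $m_o$ with $\ell(o)$ true. It contains the parents of $y$ and does not touch $y$.

List the remaining vertices in these groups:

1. the $u_j$, and then $x$;
2. the $b_o$ and the remaining $m_o$;
3. the $h_\ell$ with $\ell$ true, and then those with $\ell$ false;
4. the remaining $n_\ell$, and then $y$.

Outside $F$, each vertex sees only earlier ones, except within group 2. There, $b_{o^+}$ sees $m_o$ and $m_o$ sees $b_o$. Each clause's cycle is broken by some $m_o\in F$. So $F$ is acyclic.

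To check closedness, let $H\subseteq\mathrm{An}(H\cap F)$ be connected. Then $H$ meets $F$ and omits $y$. Hence it lies in one of the following districts of $V\setminus y$:

$$\{r_\ell\},\qquad \{e_o,\,b_{o^+},\,u_{b_{o^+}}\},\qquad \{n_\ell,\,h_{\bar\ell},\,u_{h_{\bar\ell}}\}\cup\{m_o:\ell(o)=\ell\}\ \text{ with $\ell$ true}.$$

In the last two cases, the hub is not an ancestor of any member of $F$ in that district. So the hub is not in $H$, and by connectedness neither is its vertex $u_j$. Thus $H\subseteq F$.

By Lemmas 1 and 2, $Q[y]$ is ratio-free, and so is the effect. The same argument applied to $Q[y]$ alone gives hardness for a single pathway. ∎

### B.6 Proof of Theorem 4

Fix $u$ and $k$, and put $r_i=\pi_{ki}/\hat\pi_{ki}-1$. Then $\hat\Psi_k=\Psi_k\prod_i(1+r_i)$. Since $r_i$ is a function of $H_{ki}$, iterated expectation gives

$$\mathbb E[\hat\varphi_k\mid C]-\theta_k=\sum_i\mathbb E[r_i(\mu_{ki}-\hat\mu_{ki})\mid C]+\mathbb E\Big[\Psi_k\Big\{\prod_i(1+r_i)-1-\sum_ir_i\Big\}\Bigm| C\Big].$$

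Call this quantity $\beta_k$. We have $\Psi_k\le c_0^{-p}$, $|r_i|\le|\hat\pi_{ki}-\pi_{ki}|/c_0$, and $0\le1+r_i\le1/c_0$. Telescoping twice bounds the term in braces by $c_0^{-p}\sum_{i<j}|r_ir_j|$ in absolute value.

By (4), $\tau=\sum_u\prod_k\theta_k$, and each $\theta_k=Q[S_k]$ lies in $[0,1]$. Telescoping this product twice gives

$$\big|\mathbb E[\hat\varphi\mid C]-\tau\big|\le\sum_u\Big\{\sum_k|\beta_k|+\sum_{k<l}|\hat\theta_k-\theta_k|\,|\hat\theta_l-\theta_l|\Big\}.$$

Take squared $L_2$ norms, using conditional Jensen and $\|fg\|_2\le\|f\|_4\|g\|_4$. The theorem then follows from $\|\hat\tau-\tau\|_2^2\le2R+2\|\mathbb E[\hat\varphi\mid C]-\tau\|_2^2$. ∎

### B.7 Proof of Corollary 1

If $\varphi$ is elementary, its conditional mean $\sum_vP(v\mid C)\varphi(v)$ is a weighting formula. Take $C$ constant and apply Theorem 1 to obtain a partition into stages.

Conversely, given such a partition, the pseudo-outcome of Definition 5 is elementary. At the true nuisances it has conditional mean $\tau(C)$, by the identities in B.6. ∎
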